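\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\f}{\varphi}

\begin{document}

\title{Stable matchings in random markets where firm-copies rank workers independently}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm with a path-independent choice function hires the favorite applicant of each of its Aizerman--Malishevski copies. We study markets with $n$ firms, a fixed number $k\ge2$ of copies per firm, and $kn-d$ workers, where all rankings are complete, independent and uniformly random. For $d=o(n)$ we determine the asymptotic average ranks and the unemployment in all stable matchings. The abrupt short-side advantage of one-to-one markets is absent: workers obtain better ranks than firm-copies only when the shortage $d$ exceeds about $\frac{k-1}{2}\sqrt n$. Whenever the number of workers is of order $n$, including at exact balance, a vanishing fraction of agents have more than one stable assignment. Finally, at and logarithmically close to balance, the conclusion of the Rural Hospital Theorem holds with high probability, although every firm violates the Law of Aggregate Demand. At balance, the number of unemployed workers is asymptotically Poisson with mean $\frac{k-1}{2}\log n$.
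\end{abstract}

\section{Introduction}

Much of what is known about typical stable matchings comes from one-to-one markets with uniformly random preferences. With $n$ agents on each side, the proposing side of deferred acceptance has average rank about $\log n$, the other side has about $n/\log n$, and most agents have several stable partners \citep{Pittel89,Pittel92}. \citet{AKL} discovered that removing one agent changes this picture. The short side then has logarithmic average rank in every stable matching, and almost everyone has a unique stable partner.

For many-to-one markets with substitutes, there is an equally simple way to draw preferences. By \citet{AM}, a path-independent choice function selects the maxima of a family of linear orders. \citet{CY} apply this representation to matching. \citet{NO} treat the orders as copies of the firm, and study a one-to-one market in which a copy may only hold its favorite member of the firm's workforce. A copy can therefore be idle although the firm rejects applicants, because its favorite is held by another copy. We ask how many copies are idle when they rank workers independently, and what the idle copies do to the market.

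Let there be $n$ firms, with a fixed number $k\ge2$ of copies each, and $m=kn-d$ workers. Put $a=(k-1)/2$. For $d=o(n)$, Theorem~\ref{t:ranks} shows that, with high probability, every stable matching gives the copies average rank about
\begin{equation}\label{e:s}
s=\max\Big\{\frac da,\ \log\frac{n}{1+|d|}\Big\}
\end{equation}
and the workers average rank about $n/s$. At $d=0$, only about $a\log n$ of the $kn$ copies are idle. Nevertheless, the workers have average rank $n/\log n$ even when they propose. With responsive firms of quota $k$ they would have $O(\log n)$, by the coupon-collector argument of \citet{Wilson}. As the shortage grows, their rank improves only like $an/d$.

The following heuristic explains \eqref{e:s}. A firm with $t$ applicants has about $\binom k2/t$ idle copies. If the copies have average rank $s$, a firm has about $m/s$ applicants. So about $as$ copies are idle, while about $me^{-s}$ workers are unemployed. The difference must be $d$, and \eqref{e:s} solves $as-me^{-s}=d$ to first order.

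We prove two further results. Theorem~\ref{t:core} shows that almost all agents have a unique stable assignment whenever $m$ is of order $n$. In contrast with $k=1$, the balanced market is no exception. Theorem~\ref{t:rural} concerns the adapted Rural Hospital Theorem of \citet{NO}, by which each firm has the same number of matched copies in all stable outcomes. That theorem rests on the Law of Aggregate Demand, which fails here for every firm with high probability. We show that its conclusion still holds with high probability when $d/\log n$ tends to a finite limit below $a$, and we find the asymptotic law of the number of idle copies.

The closest earlier work is \citet{AKL} and \citet{Pittel19}, which treat $k=1$. The effects of balance and competition are known to change with short preference lists \citep{KP,KMQ} and with correlated preferences \citep{Wang}. Our lists are complete and independent. \citet{CKK} allow general choice functions, but with finitely many firms and a continuum of workers. \citet{SNL} interpret the orders as members of a committee and study existence. We know of no earlier probabilistic analysis of the present model.

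Our method starts from the integral formula of \citet{Knuth}, as developed by \citet{Pittel89,Pittel19}. We extend it to firms with copies and express it through an experiment in which each firm has a Poisson number of applicants, an approximation familiar from \citet{Arnosti}. Near balance, counting all stable matchings loses a factor of almost $n$, which is too much to control quantities of order $\log n$. We recover this factor by counting only matchings without a rotation, in the sense of \citet{IL}, through a determinant. \citet{Pittel19} also combines rotations with integral formulas, for imbalances of about $\sqrt n$ or more.

Section~\ref{s:prelim} describes the market and its rotations. Section~\ref{s:results} contains the results and their proofs, and Section~\ref{s:final} discusses what remains open.

\section{Preliminaries}\label{s:prelim}

We first define the random market, and then attach two directed graphs to each stable matching.

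\subsection{The random many-to-one market}

There is a set $\Phi$ of $n$ firms and a set $\W$ of $m=kn-d$ workers. Throughout, $k\ge2$ is fixed, $n\to\infty$, and $m/n$ stays bounded away from $0$ and $\infty$. We write
\[
a=(k-1)/2,\qquad \ell=|d|+\log n .
\]
The letters $c,C$ denote positive constants that may change from line to line, and ``w.h.p.'' means with probability tending to one.

Each firm $\f$ has \textbf{copies} $(\f,1),\dots,(\f,k)$. Worker $w$ gives firm $\f$ a score $x_{w\f}$, and copy $(\f,j)$ gives $w$ a score $y_{\f jw}$. All scores are independent and uniform on $[0,1]$. Lower scores are better, and all partners are acceptable. From a nonempty set $D$ of workers, $\f$ chooses
\[
C_\f(D)=\big\{\arg\min\nolimits_{w\in D}y_{\f jw}:\ j=1,\dots,k\big\},
\]
and $C_\f(\emptyset)=\emptyset$. A \textbf{matching} $\mu$ assigns each worker to at most one firm. Define
\[
u_w=x_{w\mu(w)},\qquad v_{\f j}=\min_{w\in\mu(\f)}y_{\f jw},\qquad z_\f=1-\prod_j(1-v_{\f j}),
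\]
with $u_w=1$ if $w$ is unemployed and $v_{\f j}=1$ if $\mu(\f)=\emptyset$. The worker attaining $v_{\f j}$ is the \textbf{top} of $(\f,j)$. Worker $w$ \textbf{beats} $(\f,j)$ if $y_{\f jw}<v_{\f j}$. A pair $(w,\f)$ \textbf{blocks} if $x_{w\f}<u_w$ and $w$ beats a copy of $\f$. The matching is \textbf{stable} if each employed worker is the top of some copy and no pair blocks. Equivalently,
\begin{equation}\label{e:stable}
C_\f(D_\f)=\mu(\f)\ \text{ for all }\f,\qquad\text{where } D_\f=\{w:x_{w\f}\le u_w\}.
\end{equation}
We call $D_\f$ the set of \textbf{applicants} of $\f$.

As in \citet{NO}, give each employed worker to the first copy of which she is the top. Then $\f$ has $b_\f=|\mu(\f)|$ matched copies, and it is \textbf{full} if $b_\f=k$. Let $V=\sum_\f(k-b_\f)$ be the number of idle copies and $U$ the number of unemployed workers, so that $V-U=d$. Put
\[
A=\sum_wu_w,\qquad B=\sum_\f z_\f,\qquad Y=\sum_{\f,j}v_{\f j}.
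\]
The \textbf{average ranks} of workers and of copies are
\[
R_\W=1+\frac1m\#\{(w,\f):x_{w\f}<u_w\},\qquad
R_\Phi=1+\frac1{kn}\#\{(\f,j,w):y_{\f jw}<v_{\f j}\}.
\]

We use one classical fact \citep{Roth,CY}. With path-independent choice functions there are stable matchings $\mu_\W$ and $\mu_\Phi$ that are, respectively, best and worst for every worker among all stable matchings. By \eqref{e:stable}, $v_{\f j}$ is a minimum over $D_\f$, and $D_\f$ grows with the $u_w$. Hence the value of each $u_w$ and $v_{\f j}$, and of $A$, $Y$ and $U$, at any stable matching lies between its values at $\mu_\W$ and $\mu_\Phi$.

\begin{example}\label{ex}
Let $k=2$, and suppose that the copies of $\f$ order three workers as $w_3,w_1,w_2$ and $w_3,w_2,w_1$. The firm hires two workers from $\{w_1,w_2\}$, but only one from $\{w_1,w_2,w_3\}$. This violates the Law of Aggregate Demand, which requires $|C_\f(D)|$ to be nondecreasing in $D$. For any fixed $k\ge2$, disjoint triples of workers give a violation independently and with a fixed positive probability. So w.h.p.\ every firm violates the law.\hfill$\Diamond$
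\end{example}

\subsection{Two graphs of a stable matching}

Fix a stable matching. The \textbf{next firm} of a worker is her favorite among the firms at which she beats a copy, if there is one. By stability, she prefers her own firm to it.

\begin{definition}
The following graphs have the employed workers as vertices.
\begin{enumerate}[(1)]
\item The \textbf{forward graph} has an arc $w\to w'$ if the next firm of $w$ is full, $w$ beats exactly one of its copies, and $w'$ is the top of that copy.
\item The \textbf{backward graph} has an arc $w\to w'$ if $w$ is the top of a copy $(\f,j)$ of a full firm, $w'$ is the second-best member of $D_\f$ for that copy, and $w'$ is employed by another firm.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:rot}
The forward graph of $\mu_\Phi$ and the backward graph of $\mu_\W$ are acyclic. Moreover, for each stable matching there is a stable matching with an acyclic forward graph, the same unemployed workers and the same numbers $b_\f$.
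\end{lemma}

\begin{proof}
Given a forward cycle, move each worker on it to her next firm. A new applicant then beats a copy only at her next firm, where she beats exactly the copy of her successor. These copies are distinct, and the successor was the top of no other copy. So \eqref{e:stable} holds again. The numbers $b_\f$ and the unemployed workers are unchanged, and the workers on the cycle are worse off. This is impossible at $\mu_\Phi$, and it can be repeated only finitely often.

Given a backward cycle, move each worker on it to the firm of her predecessor, which she prefers. The applicant sets shrink, and each of these workers stops being an applicant of her old firm. Her successor becomes the top of her copy, and all other tops are unchanged. So \eqref{e:stable} holds again, which is impossible at $\mu_\W$.
\end{proof}

\section{Results on the set of stable matchings}\label{s:results}

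Subsection~\ref{s:count} gives a formula for counting stable matchings, and Subsection~\ref{s:acyclic} refines it near balance. The three theorems are proved in Subsections~\ref{s:ranks} and~\ref{s:rural}.

\subsection{A counting formula}\label{s:count}

For $\sigma>0$, let $\Prob_\sigma$ be the law of the following experiment.
\begin{description}
\item[Stage 1.] Each worker independently draws an exponential variable $\xi_w$ of rate $\sigma$. Put $u_w=\min\{1,\xi_w\}$, and call $w$ employed if $\xi_w<1$. This defines $A$ and $U$.
\item[Stage 2.] Each firm independently receives a Poisson process of intensity $A$ on $[0,1]^k$, and keeps the points that minimize some coordinate. Their number is $b_\f$, and the coordinate minima are the $v_{\f j}$ (equal to $1$ if there is no point). This defines $z_\f$, $B$, $Y$ and $V$.
\item[Stage 3.] Let $\cB$ be the event that $V-U=d$ and $u_wz_\f<1$ for all $w,\f$. On $\cB$, choose a uniform bijection between the employed workers and the kept points. This defines a matching $\mu$ and the scores of its matched pairs. For each other pair $(w,\f)$, independently draw its $k+1$ scores uniformly, conditional on not blocking.
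\end{description}
On $\cB$, the matching $\mu$ is stable for the resulting scores. Its \textbf{frame} consists of $\mu$, the $u_w$, the $v_{\f j}$ and the top of each copy. For an event $\cE$, which may depend on $\sigma$, define
\[
K=e^{AB}\prod_{(w,\f):\,w\notin\mu(\f)}(1-u_wz_\f),\qquad
\Lambda(\cE)=\int_0^\infty\Ex_\sigma[AK;\,\cE\cap\cB]\,d\sigma .
\]

\begin{lemma}\label{l:count}
If $\cE$ is a property of the scores and the matching, then $\Lambda(\cE)$ is the expected number of stable matchings of the random market that have this property.
\end{lemma}

\begin{proof}
Fix $\mu$, with $h$ employed workers, and scores for which it is stable. We compute the density of this outcome under $\Prob_\sigma$. Stage 1 contributes $\sigma^he^{-\sigma A}$. Firm $\f$ keeps the prescribed points exactly when they are present and no point falls in a region of volume $z_\f$. So Stage 2 contributes $\prod_\f A^{b_\f}e^{-Az_\f}=A^he^{-AB}$. Stage 3 contributes $1/h!$, and a factor $(1-u_wz_\f)^{-1}$ for each unmatched pair. The product, multiplied by $AK$, is $A^{h+1}\sigma^he^{-\sigma A}/h!$. Its integral over $\sigma$ is $1$, which is the density of the scores in the random market. Now sum over $\mu$.
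\end{proof}

Call an event \textbf{negligible} if its $\Prob_\sigma$-probability is $O(n^{-r})$ for every $r$, uniformly in $\sigma\le100n$.

\begin{lemma}\label{l:K}
We have $\Ex_\sigma[K^2;\cB]\le C$ for all $\sigma$. If $\cE\cap\cB$ is negligible, then $\Lambda(\cE)\to0$.
\end{lemma}

\begin{proof}
Given $A$ and $b_\f=b\ge1$, the vector $(v_{\f j})_j$ has density proportional to $e^{-Az_\f}\prod_j(1-v_{\f j})^{b-1}$. Note that $\frac1k\sum_jv_{\f j}\le z_\f\le\sum_jv_{\f j}$. For $A\ge2$, this function has integral at least $cA^{-k}$ over $[0,1/A]^k$, whereas $e^{-Az_\f/2}$ has integral at most $CA^{-k}$ over $[0,1]^k$. Therefore
\begin{equation}\label{e:mgf}
\Ex_\sigma[e^{Az_\f/2}\mid A,\ b_\f=b]\le C\qquad(b\ge1),
\end{equation}
which is trivial for $A<2$. In particular, the conditional mean of $z_\f$ is at most $C/A$.

Put $t_\f=\sum_{w\in\mu(\f)}u_w\le k$. Since $1-x\le e^{-x}$,
\[
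K^2\le\prod_\f e^{2t_\f z_\f}\le\prod_\f(1+Ct_\f z_\f).
\]
Given Stage 1 and $\mu$, the $z_\f$ are independent, so the product has conditional mean at most $\exp(C\sum_\f t_\f/A)\le e^C$. This proves the first statement.

By Cauchy--Schwarz, $\Lambda(\cE)\le Cm\int\Prob_\sigma(\cE\cap\cB)^{1/2}d\sigma$, and it remains to treat $\sigma>100n$. On $\cB$, either $U\ge1$ or Stage 2 produces at least $m$ points. Since $A\le\sum_w\xi_w$, we have $\Ex_\sigma A^m\le(2m/\sigma)^m$. Hence
\[
\Prob_\sigma(\cB)\le me^{-\sigma}+\Ex_\sigma(nA)^m/m!\le me^{-\sigma}+(2en/\sigma)^m,
\]
and the contribution of $\sigma>100n$ is exponentially small.
\end{proof}

We need two standard concentration bounds. Each $u_w$, and each $v_{\f j}$ given $A$, is an exponential variable truncated at $1$. Its ratio to its mean has an exponential tail with absolute constants. By Bernstein's inequality, with probability $1-O(e^{-c\sqrt n})$ uniformly in $\sigma$,
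\begin{equation}\label{e:conc}
A=(1\pm n^{-1/4})\,m\,\frac{1-e^{-\sigma}}{\sigma},\qquad
Y=(1\pm n^{-1/4})\,kn\,\frac{1-e^{-A}}{A}.
\end{equation}
Also, if $Z$ is a sum of independent variables with values in $[0,k]$, then for $0<\gamma<1$ and $L\ge0$,
\begin{equation}\label{e:chernoff}
\Prob\big(|Z-\Ex Z|>\gamma(\Ex Z+L)\big)\le2e^{-c\gamma^2(\Ex Z+L)} .
\end{equation}

A firm with $N\ge1$ points keeps $\sum_{i=0}^{k-1}(1-1/N)^i$ of them on average, since its $k$ minimizers are independent and uniform. Let $\psi(t)$ be the mean of $k-b_\f$ when $A=t$. It follows that $\psi$ decreases continuously and strictly from $k$ to $0$, and that
\begin{equation}\label{e:psi}
\psi(t)=ka/t+O(t^{-2}),\qquad \Prob(b_\f\le k-2\mid A=t)=O(t^{-2})\qquad(t\to\infty).
\end{equation}
Thus $U$ is binomial with mean $\bar U=me^{-\sigma}$, and given Stage 1, $V$ is a sum of independent terms with mean $\bar V=n\psi(A)$.

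All our theorems can be proved along subsequences, so we assume from now on that $m/n\to\alpha\in(0,\infty)$. Note that $\alpha=k$ means $d=o(n)$. With $s$ as in \eqref{e:s}, let
\[
A_n=\begin{cases}
\psi^{-1}(k-\alpha)&\text{if }\alpha<k,\\
m/s&\text{if }\alpha=k,\\
kn/\log\frac{\alpha}{\alpha-k}&\text{if }\alpha>k.
\end{cases}
\]

\begin{definition}
A matching is \textbf{$\varepsilon$-typical} if $A=(1\pm\varepsilon)A_n$ and $Y=(1\pm\varepsilon)kn(1-e^{-A_n})/A_n$. When $\alpha=k$ we also require $|U-(a\log n-d)_+|\le\varepsilon\ell$, and we require $U=0$ if in addition $\liminf d/\log n>a$.
\end{definition}

\begin{lemma}\label{l:typ}
For each $\varepsilon>0$ there is $c>0$ such that, uniformly in $\sigma\le100n$,
\[
\Prob_\sigma(\cB\text{ holds and }\mu\text{ is not $\varepsilon$-typical})=O(e^{-c\ell}+e^{-c\sqrt n}).
\]
\end{lemma}

\begin{proof}
For fixed $\gamma>0$, outside an event of the stated probability we have \eqref{e:conc} and
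\[
|U-\bar U|\le\gamma(\bar U+\ell),\qquad |V-\bar V|\le\gamma(\bar V+\ell).
\]
Leave aside the requirement $U=0$. We show that, for small $\gamma$ and large $n$, these bounds and $V-U=d$ imply typicality, and also $\sigma=(1\pm\varepsilon)s$ if $\alpha=k$. It suffices to prove the corresponding limits along any sequence of such outcomes with $n\to\infty$ and $\gamma\to0$. Along it,
\begin{equation}\label{e:bal}
\bar V-\bar U-d=o(\bar V+\bar U+\ell).
\end{equation}

\textbf{Case $\alpha\ne k$.} Here \eqref{e:bal} gives $\psi(A)-\alpha e^{-\sigma}\to k-\alpha$. If $\alpha<k$, then $A$ is bounded, so $\sigma\to\infty$ by \eqref{e:conc}, and $\psi(A)\to k-\alpha$. If $\alpha>k$, then $\sigma$ is bounded, so $A\to\infty$ and $e^{-\sigma}\to1-k/\alpha$. In both cases $A\sim A_n$, and the estimate for $Y$ follows from \eqref{e:conc}.

\textbf{Case $\alpha=k$.} If $\sigma$ were bounded along a subsequence, $\bar U$ would be of order $n$ and $\bar V$ bounded. If $\sigma$ were of order $n$, the reverse would hold. Both contradict \eqref{e:bal}. Hence $\sigma\to\infty$ and $\sigma=o(n)$, so $A\sim m/\sigma$ and $\bar V\sim a\sigma$. Note that $s\to\infty$, $s=O(\ell)$ and $\ell\le s+2|d|$. For fixed $\beta>0$, each of the following contradicts \eqref{e:bal} if it occurs infinitely often.
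\begin{enumerate}[(i)]
\item $\sigma\ge(1+\beta)s$. Then $\bar U\le C(1+|d|)e^{-\beta s}=o(\ell)$, while $a\sigma-d\ge c(\sigma+\ell)$ because $d\le as$.
\item $\sigma\le(1-\beta)s$ and $s=d/a$. Then $d-\bar V\ge\beta d/2$, while $\bar V+\ell=O(d)$.
\item $\sigma\le(1-\beta)s$ and $s\ne d/a$. Then $\bar U\ge c(1+|d|)e^{\beta s}$, so $\bar V+\ell=o(\bar U)$.
\end{enumerate}
Thus $\sigma\sim s$, which gives the estimates for $A$ and $Y$. Moreover, since $\log(1+|d|)=o(\ell)$,
\[
U=V-d=as-d+o(\ell)=(a\log n-d)_++o(\ell).
\]
Finally, suppose $\liminf d/\log n>a$. We may take $\varepsilon$ small, and then $\sigma\ge(1-\varepsilon)s$ gives $\Prob_\sigma(U\ge1)\le me^{-\sigma}=O(e^{-c\ell})$.
\end{proof}

\subsection{Stable matchings with an acyclic graph}\label{s:acyclic}

In this subsection $d=O(\log n)$. Lemma~\ref{l:typ} then gives only $O(n^{-c})$, which does not offset the factor $A$ in $\Lambda$. Acyclicity will offset it. Put
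\[
\cI=[\log n-3\log\log n,\ \log^2n],\qquad \eta=\frac{\log^6n}{n},\qquad H=\sum_{w\text{ employed}}e^{-(1-u_w)\sigma}.
\]
Call a frame \textbf{regular} if $\sigma\in\cI$, \eqref{e:conc} holds, all $v_{\f j}\le\eta$, and $U,V,H\le\log^6n$.

The event that $\cB$ holds with an irregular frame is negligible. Indeed, by \eqref{e:conc}--\eqref{e:psi}, the following hold outside negligible events. For $\sigma$ below $\cI$, we have $U\ge\frac12\log^3n$ and $V\le\log^2n$. For $\sigma$ above $\cI$, we have $U=0$ and $V\ge c\log^2n$. Both exclude $\cB$. For $\sigma\in\cI$, we have $\Prob_\sigma(v_{\f j}>\eta\mid A)=e^{-A\eta}\le e^{-c\log^4n}$. Also $\bar U$, $\bar V$ and $\Ex_\sigma H=\sigma\bar U$ are $O(\log^5n)$, so \eqref{e:chernoff} gives the remaining bounds.

On regular frames, $A\sim m/\sigma$, $Y=\sigma+o(1)$ and $B=Y+O(n\eta^2)=\sigma+o(1)$.

\begin{lemma}\label{l:det}
Let a finite set be divided into blocks of size at most $k$, and let $p$ be a probability vector on it with entries at most $\eta$. Each element $w$ independently sends an arc to $w'$ with probability $P_{ww'}$, and sends none with probability $\rho_w=1-\sum_{w'}P_{ww'}$. Suppose that $P_{ww'}=0$ within blocks and that, for some numbers $q_w\geq0$, $P_{ww'}=(1+O(\eta))q_wp_{w'}$ uniformly across blocks. Then the graph is acyclic with probability at most $(e+o(1))\sum_wp_w\rho_w$.
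\end{lemma}

\begin{proof}
Distinct cycles of the graph are disjoint, so inclusion--exclusion over cycles shows that the probability is $\det(I-P)$. Summing a row gives $1-\rho_w=(1+O(\eta))q_w$, so we may take $q=\mathbf1-\rho$. Put $E=P-qp^{\top}$, so that $E\mathbf1=0$. We have $|E_{ww'}|\le p_{w'}$ always, and $|E_{ww'}|\le C\eta p_{w'}$ across blocks. Let $|E|$ be the matrix of absolute values. For some $\theta=O(\eta)$, its row sums are at most $\theta$, and $p^\top|E|\le\theta p^\top$ entrywise. Hence $\operatorname{tr}|E|^r\le p^\top|E|^{r-1}\mathbf1\le\theta^{r-1}$, and
\[
\log\det(I-E)=-\sum_{r\ge1}\frac{\operatorname{tr}E^r}{r}\le1+O(\theta).
\]
Since $(I-E)^{-1}\mathbf1=\mathbf1$, the formula for a rank-one update gives
\[
\frac{\det(I-P)}{\det(I-E)}=1-p^\top(I-E)^{-1}q=p^\top(I-E)^{-1}\rho\le\frac{p^\top\rho}{1-\theta}.\qedhere
\]
\end{proof}

Define $S=\sum_{\f\text{ not full}}z_\f+k^2\sum_\f z_\f^2$. Let $p^*$ be the probability vector that gives the top of each copy $(\f,j)$ of a full firm a weight proportional to $v_{\f j}$, and gives other workers weight zero.

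\begin{lemma}\label{l:acyc}
Given a regular frame, each of the two graphs is acyclic with probability at most $n^{-1+o(1)}$. For the forward graph, this probability is at most
\begin{equation}\label{e:fwd}
(e+o(1))\Big(\sum_wp^*_we^{-(1-u_w)\sigma}+\frac{2S}{\sigma}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{l:det}, with the workforces as blocks.

\textbf{Forward graph.} Different workers' arcs depend on disjoint sets of pairs, so they are independent. For a nonempty set $J$ of copies of $\f$, put $z_\f(J)=\prod_{j\in J}v_{\f j}\prod_{j\notin J}(1-v_{\f j})$. An employed worker $w\notin\mu(\f)$ beats exactly $J$ with probability
\[
(1-u_w)z_\f(J)/(1-u_wz_\f),
\]
and in that case $x_{w\f}$ is uniform on $(u_w,1)$. Her next firm is therefore uniform among the $N$ firms at which she beats a copy. The probability that it is $\f$, with set $J$, is the displayed quantity times $\Ex[1/(1+N_\f)]$, where $N_\f$ counts those firms other than $\f$. She beats a copy of $\f$ with probability $O(\eta)$, independently of $N_\f$, so this factor is $(1+O(\eta))\Ex[1/(1+N)]$.

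Consequently, given that she has a next firm, the outcome $(\f,J)$ has probability $(1+O(\eta))z_\f(J)/B$. As $z_\f(\{j\})=(1+O(\eta))v_{\f j}$, Lemma~\ref{l:det} applies with $p=p^*$. The entries of $p^*$ are at most $\eta$, because its normalizing sum is $Y-O(V\eta)\ge1$. She has no next firm with probability at most $e^{-(1-u_w)(B-k\eta)}$. Since $\sum_{|J|\ge2}z_\f(J)\le k^2z_\f^2$, we obtain
\[
\rho_w\le(1+o(1))e^{-(1-u_w)\sigma}+2S/\sigma .
\]
This proves \eqref{e:fwd}. By regularity, that bound is $O(\eta H+S)\le n^{-1+o(1)}$.

\textbf{Backward graph.} Given the frame, different firms are independent. Fix a full firm $\f$. Each $w'\notin\mu(\f)$ belongs to $D_\f$ independently, with probability
\[
u_{w'}(1-z_\f)/(1-u_{w'}z_\f)=(1+O(\eta))u_{w'}.
\]
Given $D_\f$, the score of each applicant other than the top of $(\f,j)$ is uniform on $(v_{\f j},1)$, independently over applicants and copies. So the $k$ second-best applicants are independent, each uniform among $N=|D_\f|-1\ge1$ candidates.

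Reveal them one at a time. Given the first $i$, the next is a specified $w'\notin\mu(\f)$ with probability
\begin{equation}\label{e:second}
\Ex'[\mathbf1_{\{w'\in D_\f\}}N^{-i-1}]\big/\Ex'[N^{-i}],
\end{equation}
where $\Ex'$ refers to the product law of $D_\f$ with the revealed workers forced to belong. Whether or not $w'$ is also forced, $N$ is a sum of independent indicators with mean $(1+O(\eta))A$ and variance $O(A)$. Expand $N^{-r}$ to second order on $\{N\ge A/2\}$ and use \eqref{e:chernoff} elsewhere. As $1/A\le\eta$, this shows that $N^{-r}$ has mean $(1+O(\eta))A^{-r}$ for $0\le r\le k$. Hence \eqref{e:second} is at least $(1-C\eta)u_{w'}/A$, whatever was revealed.

By deleting arcs at random as they are revealed, we obtain a subgraph with independent arcs in which $P_{ww'}=(1-C\eta)u_{w'}/A$ whenever $w$ is at a full firm and $w'$ is employed elsewhere. It is acyclic whenever the backward graph is. Apply Lemma~\ref{l:det} with $p_w=u_w/(A-U)\le\eta$. At full firms, $\rho_w\le C\eta+(U+k)/A$. The other workers have total weight at most $kV\eta$. So $\sum_wp_w\rho_w\le n^{-1+o(1)}$.
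\end{proof}

\begin{lemma}\label{l:ext}
Let $\cE$ be determined by $\sigma$ and the frame, with $\Prob_\sigma(\cE\cap\cB)=O(n^{-c})$ uniformly on $\cI$. Then $\Lambda(\cE\cap\{\text{one of the two graphs is acyclic}\})\to0$.
\end{lemma}

\begin{proof}
Irregular frames contribute $o(1)$ by Lemma~\ref{l:K}. Since $K$ is determined by the frame, Lemmas~\ref{l:K} and~\ref{l:acyc} bound the rest by
\[
m\,n^{-1+o(1)}\int_\cI\Ex_\sigma[K;\cE\cap\cB]\,d\sigma\le n^{-c/2+o(1)}.\qedhere
\]
\end{proof}

\subsection{Ranks, unemployment and stable partners}\label{s:ranks}

We return to general $d$.

\begin{proposition}\label{p:typ}
For each $\varepsilon>0$, w.h.p.\ every stable matching is $\varepsilon$-typical.
\end{proposition}

\begin{proof}
Passing to a subsequence, either $\ell/\log n\to\infty$ or $d=O(\log n)$. In the first case the event in Lemma~\ref{l:typ} is negligible, and Lemmas~\ref{l:count} and~\ref{l:K} apply. In the second case, Lemmas~\ref{l:rot}, \ref{l:count}, \ref{l:typ} and~\ref{l:ext} show that $\mu_\W$ and $\mu_\Phi$ are $\varepsilon$-typical w.h.p. Typicality confines $A$, $Y$ and $U$ to intervals, so it passes from these two matchings to all stable matchings.
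\end{proof}

\begin{theorem}\label{t:ranks}
Let $k\ge2$ be fixed, let $d=o(n)$, and let $s$ be given by \eqref{e:s}. For each $\varepsilon>0$, w.h.p.\ every stable matching of the random market satisfies
\[
R_\W=(1\pm\varepsilon)\frac ns,\qquad R_\Phi=(1\pm\varepsilon)s,\qquad |U-(a\log n-d)_+|\le\varepsilon(|d|+\log n).
\]
If also $\liminf d/\log n>a$, then w.h.p.\ every stable matching employs all workers.
\end{theorem}

\begin{proof}
The statements about $U$ are contained in Proposition~\ref{p:typ}. For the ranks, condition under $\Prob_\sigma$ on a $\gamma$-typical frame, with $\gamma$ small. Then $A=(1\pm\gamma)m/s=o(n)$, and $B\le Y=(1\pm2\gamma)s=o(n)$.

For an unmatched pair, the probability that $x_{w\f}<u_w$ lies between $u_w(1-z_\f)$ and $u_w$. The probability that $y_{\f jw}<v_{\f j}$ lies between $v_{\f j}(1-u_w)$ and $v_{\f j}$. Hence $m(R_\W-1)$ has conditional mean between $(n-1-B)A$ and $nA$, and $kn(R_\Phi-1)$ has conditional mean between $(m-k-A)Y$ and $mY$. Both are sums over independent pairs, and both means exceed $n$. By \eqref{e:chernoff}, the event that the frame is $\gamma$-typical but a rank estimate fails is negligible. Lemmas~\ref{l:count} and~\ref{l:K} and Proposition~\ref{p:typ} complete the proof.
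\end{proof}

\noindent\textbf{Example~\ref{ex} (continued)} \textit{With two copies per firm and $2n$ workers, every stable matching w.h.p.\ leaves about $\frac12\log n$ workers unemployed and has $R_\W\sim n/\log n$. Removing $\log n$ workers eliminates unemployment, but only halves $R_\W$. The two average ranks meet, at $\sqrt n$, when about $\frac12\sqrt n$ workers have been removed.}\hfill$\Diamond$\medskip

In the next theorem, unemployment counts as an assignment.

\begin{theorem}\label{t:core}
Let $k\ge2$ be fixed, and let $m/n$ be bounded away from $0$ and $\infty$. The fraction of workers and the fraction of firms whose assignment is not the same in all stable matchings both tend to $0$ in probability.
\end{theorem}

\begin{proof}
Fix a large $L$, and put $\beta=L^{-5}$ and $\tau=A_n/n$. By Proposition~\ref{p:typ}, we may assume that $\mu_\W$ and $\mu_\Phi$ are $(\beta/L)$-typical. Then each of the following sets has $O(n/L)$ members, with a constant independent of $L$:
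\begin{enumerate}[(i)]
\item the workers with $u_w(\mu_\W)>L\tau$;
\item the workers with $u_w(\mu_\Phi)-u_w(\mu_\W)>\beta\tau$;
\item the workers who, in $\mu_\W$ or $\mu_\Phi$, are the top of a copy with $v_{\f j}>L/A_n$.
\end{enumerate}
Say that $\f$ \emph{likes} $w$ if $\min_jy_{\f jw}\le L/A_n$. This has probability at most $kL/A_n$. Let $w$ lie outside the three sets and have $\mu_\W(w)\ne\mu_\Phi(w)$. If she is unemployed in $\mu_\Phi$, some firm $\f$ likes her and has $x_{w\f}\ge1-\beta\tau$. Otherwise, two firms $\f,\f'$ like her and satisfy $x_{w\f}\le L\tau$ and $0<x_{w\f'}-x_{w\f}\le\beta\tau$.

These two events refer only to the scores. By the union bound, their probabilities are at most $\beta kL$ and $\beta k^2L^3$. By Markov's inequality, with probability $1-O(1/L)$ they occur for at most $n/L$ workers. Since $L$ is arbitrary, the statement about workers follows.

If $\mu_\W(\f)=\mu_\Phi(\f)$, then all $v_{\f j}$, and hence the workforce of $\f$, are the same in every stable matching. Each worker with $\mu_\W(w)\ne\mu_\Phi(w)$ accounts for at most two of the remaining firms.
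\end{proof}

\subsection{A Rural Hospital Theorem without the Law of Aggregate Demand}\label{s:rural}

Theorem~\ref{t:core} allows $o(n)$ firms to change size. Near balance, we can show that none does.

\begin{theorem}\label{t:rural}
Let $k\ge2$ be fixed, and suppose that $d/\log n\to\delta\in(-\infty,a)$. Then w.h.p.\ the set of unemployed workers, and the number of matched copies of each firm, are the same in all stable matchings. Moreover, the total variation distance between the law of $V(\mu_\Phi)$ and the Poisson law of mean $a\log n$ tends to $0$.
\end{theorem}

\begin{proof}
Let $\pi_\lambda$ be the Poisson law of mean $\lambda$. For a set $T$ of integers, let $X_T$ count the stable matchings with $V\in T$ and an acyclic forward graph. We will show that, uniformly in $T$,
\begin{equation}\label{e:goal}
\Ex X_T\le\pi_{a\log n}(T)+o(1).
\end{equation}
This suffices. By Lemma~\ref{l:rot}, $X_{\mathbb Z}\ge1$ always, so \eqref{e:goal} gives $X_{\mathbb Z}=1$ w.h.p. The second part of Lemma~\ref{l:rot} then yields the first statement. The second statement follows from $\Prob(V(\mu_\Phi)\in T)\le\Ex X_T$.

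Fix a small $\varepsilon>0$. We prove \eqref{e:goal} through three claims.

\begin{claim}\label{c:good}
Uniformly on $\cI$, outside an event of probability $O(n^{-c})$, every frame in $\cB$ is regular and satisfies:
\begin{enumerate}[(i)]
\item $U\ge\frac12(a-\delta)\log n$, $\bar U=(1\pm\varepsilon)U$, and $\sigma\le\log n$;
\item $H\le(1+\varepsilon)\sigma\bar U$;
\item $S=O(\sigma^2/n)$;
\item $K\le(1+\varepsilon)/e$.
\end{enumerate}
\end{claim}

The first two parts of (i) follow from Lemma~\ref{l:typ} and \eqref{e:chernoff}. They force $\bar U\ge c\log n$, which gives $\sigma\le\log n$. For such $\sigma$, \eqref{e:chernoff} gives (ii).

Given $A$, the probability that $Av_{\f j}>t_j$ for all $j$ is $\exp\big(-A+A\prod_j(1-t_j/A)\big)$, for $0\le t_j<A$. As $A\to\infty$, the variables $Av_{\f j}$ therefore converge to independent standard exponentials. Each is stochastically dominated by one, so all moments converge. In particular, $Az_\f$ has second moment $k(k+1)+o(1)$ and a bounded fourth moment. Likewise, $\sigma u_w$ has second moment $2+o(1)$ and a bounded fourth moment. For any fixed $\gamma>0$, Chebyshev's inequality gives, with probability $1-O(1/n)$,
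\begin{equation}\label{e:squares}
\sum_wu_w^2=(1\pm\gamma)\frac{2m}{\sigma^2},\qquad\sum_\f z_\f^2=(1\pm\gamma)\frac{k(k+1)n}{A^2}.
\end{equation}
By Lemma~\ref{l:typ} we may assume $V=O(\sigma)$, and on a regular frame no firm is empty. Condition on Stage 1 and on sizes $b_\f$ with these two properties. By \eqref{e:mgf}, the probability that $A\sum_{\f\text{ not full}}z_\f>L\sigma$ is at most $C^Ve^{-L\sigma/2}$, which is at most $1/n$ for a large constant $L$. With \eqref{e:squares}, this proves (iii).

For (iv), put $M=\sum_{w\text{ employed}}u_wz_{\mu(w)}$. Since $\log(1-x)\le-x-x^2/2$,
\[
\log K\le(1+k\eta)M-\frac12\sum_wu_w^2\sum_\f z_\f^2 .
\]
By \eqref{e:squares}, the subtracted term is $k+1+O(\gamma)$. Now condition on Stages 1 and 2, and let $h=m-U$. Over the uniform bijection, $M$ has mean at most $kAB/h=k+o(1)$, and variance at most $\frac{k}{h-1}\sum_wu_w^2\sum_\f z_\f^2=O(1/n)$. So $\log K\le-1+O(\gamma)$ with probability $1-O(1/n)$. Taking $\gamma$ small proves the claim.

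\begin{claim}\label{c:int}
Let $\cI'=\cI\cap(0,\log n]$, and let $\mathcal G$ be the event that $U\le\log^6n$ and $A$ satisfies \eqref{e:conc}. Then
\[
\Ex X_T\le(1+O(\varepsilon))\int_{\cI'}\Ex_\sigma[U;\ \mathcal G,\ V=U+d\in T]\,d\sigma+o(1).
\]
\end{claim}

Apply Lemma~\ref{l:count}. By Lemma~\ref{l:ext}, the frames excluded in Claim~\ref{c:good} contribute $o(1)$. On the others, \eqref{e:fwd}, (iii) and (iv) give
\[
AK\,\Prob_\sigma(\text{forward graph acyclic}\mid\text{frame})\le(1+2\varepsilon)\frac m\sigma\sum_wp_w^*e^{-(1-u_w)\sigma}+O(1).
\]
Regularity, (i)--(iii) and the value of $V$ do not depend on the bijection in Stage 3. Drop the restriction (iv) and average the right side over the bijection. For each employed $w$, the weight $p^*_w$ has mean $1/h$, so the sum has mean $H/h$. By (i) and (ii), the average of the right side is at most $(1+O(\varepsilon))U$. This proves the claim.

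\begin{claim}
The integral in Claim~\ref{c:int} is at most $\pi_{a\log n}(T)+o(1)$.
\end{claim}

Condition on Stage 1, with $\sigma\in\cI'$ and $\mathcal G$ holding. By \eqref{e:psi} and the Poisson approximation for sums of indicators, $V$ is within $O(n/A^2)=n^{-1+o(1)}$ of $\pi_{\bar V}$ in total variation. Here $|\bar V-a\log n|\le C\log\log n$. Let $\pi^*(i)$ be the supremum of $\pi_\lambda(i)$ over this range of means. Since $\sum_i|\partial_\lambda\pi_\lambda(i)|\le\lambda^{-1/2}$,
\[
\sum_i\big(\pi^*(i)-\pi_{a\log n}(i)\big)=O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)=o(1).
\]
Finally, for $1\le r\le m$, the substitution $t=e^{-\sigma}$ gives
\[
\int_0^\infty r\,\Prob_\sigma(U=r)\,d\sigma=r\binom mr\int_0^1t^{r-1}(1-t)^{m-r}\,dt=1 .
\]
So the integral in Claim~\ref{c:int} is at most the sum of $\pi^*(r+d)+n^{-1+o(1)}$ over $1\le r\le\log^6n$ with $r+d\in T$. This proves the claim. Letting $\varepsilon\to0$ gives \eqref{e:goal}.
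\end{proof}

\section{Final remarks}\label{s:final}

When a firm's copies rank workers independently, the rare occasions on which two of them agree govern a nearly balanced market. Each such agreement removes a position. Agreements become more frequent as applicants become fewer, so a shortage of workers is absorbed gradually and there is no jump at $d=0$.

Two questions remain open. First, Theorem~\ref{t:rural} is proved only when $d/\log n$ has a finite limit below $a$, and we do not expect it to hold above $a$. There, all workers are employed. As applications accumulate, a new applicant activates an idle copy about twice as often as she makes one idle. A random walk with these odds never returns to its starting point with probability $1/3$. This suggests that, for $d=o(n)$ and $\liminf d/\log n>a$, the probability that all firms keep their sizes across stable matchings tends to $1/3$. We have not proved this.

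Second, the number of copies is fixed here and their rankings are independent. Correlated rankings would change the function $\psi$, which need no longer be monotone. It would be interesting to know for which joint laws of the copies the conclusion of Theorem~\ref{t:core} survives.

\end{document}
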